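# NP-hardness of grouped variable selection with random coefficients and arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with Gaussian noise, $L$ responses and $k$ active covariates. The design and the support are arbitrary, and the non-zero coefficients are drawn at random. Their law may be any efficiently samplable, non-degenerate law, for instance i.i.d. Gaussian. Assume NP ≠ RP. For fixed $L$, we prove that no polynomial-time estimator selecting $O(k)$ covariates has prediction error $n^{-\theta}$ on all instances with $k\le n^\theta$, however small $\theta>0$ is. For one response and i.i.d. coefficients, this extends to $k(\log p)^c$ selected covariates, unless NP has randomized quasi-polynomial algorithms. For estimators selecting at most $k+ck/L$ covariates, hardness persists up to $L=k^{1-\varepsilon}$. The exponent of this range is sharp for Gaussian coefficients.

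## 1 Introduction

Let $X$ be a deterministic $n\times p$ design, and suppose that we observe
$$Y=XB+E, \tag{1.1}$$
where the $n\times L$ matrix $E$ has i.i.d. standard Gaussian entries. The $j$th row of $B$ holds the $L$ coefficients of covariate $j$ and is called a group. The case $L=1$ is ordinary regression. The non-zero groups form a set $S$ of size $k$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|A\|_n^2=|A|^2/n$.

Best subset selection keeps $k$ groups. On every design it satisfies, with high probability, the sparsity oracle inequality
$$\|X\widehat B-XB\|_n^2\le C\,k(L+\log p)/n. \tag{1.2}$$
Computable estimators are known to satisfy such inequalities under conditions on the correlations of the design. Chesneau and Hebiri [6] prove one for their Grouped Variables Lasso under a block coherence or an eigenvalue condition. See also [15].

For worst-case coefficients, an efficient estimator that selects few variables needs some condition of this kind [18, 20, 10]. In those lower bounds, however, the reduction chooses the values of the coefficients, and the classical argument depends on that choice. In the reduction from exact cover [18], the columns are indicators of sets and the signal is constant. Perturb the coefficients, and the level sets of the signal display the hidden partition. Random coefficients are also known to improve the guarantees of convex methods, especially when they come in groups [4, 8]. This leads to the following question.

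*Can an assumption on the law of the coefficients replace the assumption on the design?*

For estimators that select few groups, we show that it cannot. Suppose that the law is efficiently samplable and non-degenerate in the sense of Section 3. Then attaining any polynomial rate of convergence, uniformly over designs and supports, is hard in each of the following cases.

| Group length | Law of the coefficients | Groups allowed | Complexity assumption |
|---|---|---|---|
| $L=1$ | i.i.d. | $k(\log p)^c$ | NP has no randomized quasi-polynomial algorithms |
| $L$ fixed | any joint law | any constant times $k$ | NP ≠ RP |
| $L\le k^{1-\varepsilon}$ | any joint law | $k+ck/L$ | NP ≠ RP |

For Gaussian coefficients and $L\ge k$, a polynomial rate is attainable with $k$ groups. To our knowledge, NP-hardness was not known even for one response, i.i.d. Gaussian coefficients and exactly $k$ selected variables.

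The difficulty is that the reduction must produce a typical point in the span of the active columns without knowing these columns. We construct designs for which the support encodes a solution of an NP-hard problem, while the law of $Y$ is almost the same whatever that solution is.

Section 2 defines the estimators and Section 3 lists the assumptions. Section 4 states the results and compares them with earlier work. Section 5 contains the proofs.

## 2 Polynomial-time selectors

Let $B_S$ be the $k\times L$ matrix of active groups, listed in increasing order of index. It has law $\mu_k$ and is independent of $E$. The length $L=L(k)$ is computable in time polynomial in $k$.

An estimator is a randomized algorithm, which may depend on $(\mu_k)$. It receives $k$, a rational matrix $X$, and $Y$ rounded to polynomially many digits. It returns $\widehat B$, whose set of non-zero rows is $\widehat S$.

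**Definition 2.1.** Let $\theta\in(0,1]$, and let $g\ge1$, possibly depending on $p$ or $L$. A *$(g,\theta)$-selector* is a polynomial-time estimator such that
$$\mathbb P\Big(\operatorname{Card}(\widehat S)\le gk\ \text{ and }\ \|X\widehat B-XB\|_n^2\le n^{-\theta}\Big)\ge \frac1k \tag{2.1}$$
for all large $k$, all $X$ with entries in $[-1,1]$ and $\max(k,L,\log p)\le n^\theta$, and all supports $S$ of size $k$. The probability is over the coefficients, the noise and the algorithm.

This requirement is much weaker than (1.2), and it weakens further as $\theta$ decreases. Best subset selection satisfies (2.1) with $g=1$ for every $\theta<1/3$.

## 3 Assumptions

Both assumptions concern the law of the coefficients.

- **Assumption (B1).** For every $b$, one can generate in time polynomial in $(k,b)$ a matrix that can be coupled with $B_S\sim\mu_k$ so that the two are within $2^{-b}$ with probability at least $1-2^{-b}$.

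- **Assumption (B2).** There is $\alpha>0$ with the following property. For all $k\ge\max(2,L)$, every submatrix $H$ formed by $L$ given rows of $B_S$, and all $t\in(0,1)$,
$$\mathbb P\big(H\text{ has a singular value outside }[t,1/t]\big)\le k^{1/\alpha}t^\alpha .$$

**Remark 3.1.** For $L=1$, (B2) only says that a coefficient is rarely extremely small or extremely large. Random signs satisfy it, as do Gaussian, uniform, Laplace and Cauchy coefficients. Neither assumption requires independence.

The next lemma covers i.i.d. Gaussian groups and the perturbations used in smoothed analysis.

**Lemma 3.1.** *Let $B_S=B^0+\gamma Z$, where $Z$ has i.i.d. standard Gaussian entries, $B^0$ is deterministic, $|B^0|\le k^C$ and $k^{-C}\le\gamma\le k^C$. Then (B2) holds.*

Under (B1), and in the presence of Gaussian noise, finite-precision sampling changes the laws below by an exponentially small total variation distance. We therefore describe all sampling as exact.

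## 4 Theoretical properties

### 4.1 Main results

We begin with ordinary regression.

**Theorem 4.1.** *Let $L=1$, and let the active coefficients be i.i.d. from a fixed law satisfying (B1) and (B2). Let $\theta\in(0,1]$.*

1. *If a $(g,\theta)$-selector exists for some constant $g$, then NP = RP.*
2. *There is an absolute constant $c>0$ such that, if a $((\log p)^c,\theta)$-selector exists, then $\mathrm{NP}\subseteq\mathrm{RTIME}(2^{(\log N)^{O(1)}})$.*

*Both statements hold even if (2.1) is required only when the active columns are pairwise orthogonal.*

The second theorem removes independence and allows groups.

**Theorem 4.2.** *Let $L$ be fixed and let $(\mu_k)$ satisfy (B1) and (B2). If a $(g,\theta)$-selector exists for some constants $g\ge 1$ and $\theta\in(0,1]$, then NP = RP.*

The designs in the proof depend on the law only through $\alpha$. One family of designs is thus hard for all laws with a given $\alpha$.

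The third theorem treats long groups.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $L(k)\le k^{1-\varepsilon}$ for some $\varepsilon>0$, and let $(\mu_k)$ satisfy (B1) and (B2). If a $(1+c/L,\theta)$-selector exists for some $\theta\in(0,1]$, then NP = RP.*

The exponent $1-\varepsilon$ cannot be replaced by $1$. This follows from a noisy version of the MUSIC argument for joint sparse recovery (see [7]).

**Proposition 4.1.** *Suppose that $L\ge k$ and that $B_S$ has i.i.d. standard Gaussian entries. There is a polynomial-time estimator that selects at most $k$ groups and, for every design with entries in $[-1,1]$ and every support, satisfies*
$$\|X\widehat B-XB\|_n^2\le Ck^8L^2\sqrt{\log(2pL)/n}$$
*with probability at least $1/2$. In particular, it is a $(1,1/25)$-selector.*

### 4.2 Comparison with the Grouped Variables Lasso and earlier lower bounds

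The model of [6] has one response, noise variance $\sigma^2$, and consecutive blocks of $[\log p]$ covariates, of which $k$ are active. Suppose that the columns in each block are orthogonal and that
$$X^\top X-c_p\operatorname{diag}(X^\top X)\ \text{ is positive semi-definite}. \tag{4.1}$$
Corollary 4.1 of [6] then bounds the error by a multiple of $c_p^{-1}\sigma^2k\log(np)/n$. For efficient estimators that select $O(k)$ blocks, the power of $c_p$ cannot be improved, even on average over the coefficients.

**Corollary 4.1.** *In this model, let the coefficients of the active blocks be i.i.d. from a law as in Theorem 4.1. Fix $g,A\ge1$ and $\theta\in(0,1)$. Unless NP = RP, there is no polynomial-time estimator which, for all $\sigma$, all such designs and all supports, selects at most $gk$ blocks and satisfies*
$$\|X\widehat\beta-X\beta\|_n^2\le (k\log(np))^A\,c_p^{-(1-\theta)}\,\sigma^2/n \tag{4.2}$$
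*with probability at least $1/2$.*

With $\theta=0$ and $A=3$, the bound (4.2) is attainable up to a constant. Compute the standardized least squares coefficients, and keep the $k$ blocks with the largest maximal absolute entry. At most $2k[\log p]$ coordinates then carry an error, each of order $\sigma\sqrt{\log p/c_p}$, and the triangle inequality gives the bound.

Zhang, Wainwright and Jordan [20] prove that an inverse restricted eigenvalue is unavoidable for $k$-sparse estimators and worst-case coefficients. Corollary 4.1 is a counterpart for random coefficients. Foster, Karloff and Thaler [10] exclude a larger oversize factor than ours, namely $2^{(\log p)^{1-\delta}}$, for coefficients fixed by their reduction. The condition-number lower bound of [14] is also a worst-case statement. The hardness results of [12] use random designs and lattice assumptions. In the other direction, [5] gives an efficient predictor for arbitrary designs when the support is random and the values are arbitrary.

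Our results have two limitations. First, the bound on the number of selected groups is essential: the Lasso has a polynomial rate on every bounded design, and we prove nothing about dense estimators. Second, we do not show that the factors $(\log p)^c$ and $1+c/L$ are optimal.

## 5 Proofs

**Proof of Lemma 3.1.** Conditionally on the other rows of $H$, the distance from one row to their span is at most $s$ with probability at most $s/\gamma$. The least singular value is at least $L^{-1/2}$ times the least of these distances. It is therefore below $t$ with probability at most $L^{3/2}t/\gamma$. Also $\mathbb P(|H|>1/t)\le t(k^C+\gamma L)$ by Markov's inequality. Since $L\le k$, (B2) follows for small $\alpha$. ∎

The source of hardness is the following consequence of the PCP theorem [1] and parallel repetition [19]; see [9, Section 2].

**Lemma 5.1 (Label Cover).** *There is $c_0\in(0,1]$ such that, for every $t\ge1$, a 3-CNF formula of length $N$ can be converted in time $N^{O(t)}$ into the following objects:*

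- *a bipartite graph with left degree $3^t$ and right degree $5^t$;*
- *left and right label sets of sizes $7^t$ and $2^t$;*
- *for each edge $e$, a map $\pi_e$ from left labels to right labels.*

*A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies at most a fraction $2^{-c_0t}$ of them.*

The next lemma is the construction of Lund and Yannakakis [16], with the bounds that we need.

**Lemma 5.2.** *There is an absolute constant $C_0$ such that, for every integer $G\ge2$, a formula of length $N$ can be converted in time $N^{C_0\log G}2^{G^{C_0}}$ into an integer $k_0$ and an indexed family $\mathcal F$ of at most $m$ sets with union $\{1,\dots,m\}$, such that:*

1. *Every member has exactly $\Delta=m/k_0$ elements, where $2^G\le\Delta\le2^{G^{C_0}}$. It meets at most $r\le G^{C_0}$ other members.*
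2. *If the formula is satisfiable, some $k_0$ members form a partition.*
3. *Otherwise, every cover has more than $Gk_0$ members.*

**Proof.** Apply Lemma 5.1 with the least $t$ such that $2^{c_0t}>32G^2$. Replace each left vertex by $3^t$ copies and each right vertex by $5^t$ copies, and join all copies of adjacent vertices. The new graph is regular of degree $d=15^t$. Choosing one copy of each vertex at random shows that the optimal fraction of satisfied edges is unchanged. Let $k_0$ be the number of vertices.

The elements are the pairs $(e,T)$, where $e$ is an edge and $T$ is a set of right labels. There is one member for each vertex and each of its labels:
$$s_{u,\lambda}=\{(e,T):e\ni u,\ \pi_e(\lambda)\in T\},\qquad s_{v,\lambda'}=\{(e,T):e\ni v,\ \lambda'\notin T\},$$
for left vertices $u$ and right vertices $v$. Statement 1 holds with $\Delta=d\,2^{2^t-1}$ and $r=(d+1)7^t$. A labeling that satisfies all edges gives a partition.

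A cover with at most $Gk_0$ members gives each vertex a list of labels. For an edge $e=(u,v)$, take $T$ to be the list of $v$. Since $(e,T)$ is covered, the two lists contain a pair satisfying $e$. Fewer than a quarter of the vertices have more than $4G$ labels, so at least half of the edges avoid such vertices. Picking a random label from each list then satisfies a fraction at least $1/(32G^2)$ of the edges on average. This proves statement 3. ∎

Disjoint copies of the system have the same properties, so we may take $k_0$ large. We may also assume that $1/\theta$ is an integer, and that $g\ge 2$ is an integer when it is constant.

In each design below, certain columns are called *set columns* and are attached to members of $\mathcal F$. Given $\widehat S$, an element is *touched* if it belongs to the member attached to a selected set column. Let $\operatorname{cov}(\widehat S)$ consist of these members, together with one member containing each untouched element. It is always a cover.

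The next lemma is a simulation argument in the spirit of zero-knowledge proofs [11]. Hiding a witness in sampled data is also central to [13].

**Lemma 5.3.** *Suppose that from the system of Lemma 5.2 we construct an $n_0\times p$ matrix $X$ with entries in $[-1,1]$, an integer $k$ with $\max(k,L,\log p)\le n_0$, a number $\tau$ with $1/\tau\in\mathbb N$, and a random matrix $Y'$. Put*
$$\eta=\frac1{3k},\qquad \sigma=\Big(\frac{\tau}{2n_0}\Big)^{1/\theta}.$$
*Assume that, when the formula is satisfiable, there is a random support $S$ of size $k$, independent of $(B_S,E)$, such that:*

*(a) $d_{TV}(XB+\sigma E,\,Y')\le\eta$;*

*(b) outside an event of probability at most $\eta$, every $\widehat B$ with $\operatorname{Card}(\widehat S)\le gk$ and $|X\widehat B-XB|\le\tau/2$ satisfies $\operatorname{Card}(\operatorname{cov}(\widehat S))\le Gk_0$.*

*Then a $(g,\theta)$-selector decides satisfiability with one-sided error. The time is polynomial in $1/\sigma$ and in the cost of constructing $X$ and sampling $Y'$.*

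**Proof.** Repeat each row of $X$ exactly $\sigma^{-2}$ times, so that $n=n_0\sigma^{-2}$. An observation with noise level $\sigma$ has the law of the average of $\sigma^{-2}$ replicates with unit noise. We generate the replicates from it by adding independent standard Gaussian variables minus their own average. This gives model (1.1), with $n^\theta\ge n_0$. The error bound in (2.1) implies $|X\widehat B-XB|\le\sqrt{n_0}\,\sigma^\theta\le\tau/2$ for the original matrix.

Run the selector on the replicates of $Y'$, and accept if $\operatorname{cov}(\widehat S)$ has at most $Gk_0$ members. An unsatisfiable formula is never accepted. For a satisfiable formula, apply (2.1) conditionally on $S$, then (b), then (a). The acceptance probability is at least $1/k-2\eta=\eta$. Repeating the test $O(k)$ times completes the proof. ∎

We will use the bound $d_{TV}\big(N(f,\sigma^2I),N(f',\sigma^2I)\big)\le|f-f'|/(2\sigma)$.

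**Proof of Theorem 4.1.** Put $n_0=m$ and $k=k_0$. Draw an independent variable $\xi_s$ from the coefficient law for *every* $s\in\mathcal F$. By (B2), there is an integer $M=n_0^{O(1)}$ such that
$$\Omega=\{1/M\le|\xi_s|\le M\text{ for all }s\}$$
has probability at least $1-\eta/2$. Set $\tau=(2M^2)^{-(r+1)}$, $\delta=\eta\sigma/(rn_0)$ and $\mathcal G=\delta\mathbb Z\cap[-M,M]$.

*The design.* There is a set column $x_{s,\zeta}$ for each $s\in\mathcal F$ and each assignment $\zeta$ of values in $\mathcal G$ to the other members that meet $s$. Its entries are
$$x_{s,\zeta}(i)=\mathbf 1\{i\in s\}\,M^{-r}\prod_{s'\ni i,\ s'\ne s}\zeta_{s'} ,$$
and they lie in $[-1,1]$. The simulated observation is $Y'=f'+\sigma E$, where
$$f'_i=M^{-r}\prod_{s\ni i}\xi_s . \tag{5.1}$$
Sampling it requires no knowledge of a partition.

*The support.* Suppose that $\mathcal C\subset\mathcal F$ is a partition. Let $\bar\xi_s$ be a point of $\mathcal G$ nearest to $\xi_s$. For each $s\in\mathcal C$, activate the column $x_{s,\bar\xi}$ with coefficient $\xi_s$.

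Any other member that meets $s\in\mathcal C$ lies outside $\mathcal C$. The support is therefore a function of $(\xi_s)_{s\notin\mathcal C}$, while the coefficients are $(\xi_s)_{s\in\mathcal C}$. So the coefficients are i.i.d. with the prescribed law, and they are independent of the support. The active columns have disjoint supports and are orthogonal.

*Conditions (a) and (b).* The signal $f=XB$ is the product (5.1) with all factors but one rounded. On $\Omega$,
$$|f_i-f_i'|\le r\delta,\qquad |f_i|\ge M^{-r}(2M)^{-(r+1)}\ge\tau .$$
The first bound gives total variation distance at most $\eta/2+r\delta\sqrt{n_0}/(2\sigma)\le\eta$. By the second, a fit within $\tau/2$ of $f$ has no zero entry, so every element is touched. Thus (b) holds whenever $g\le G$.

*Size.* We have $\log(1/\sigma)=O(r\log n_0)$ and $\log p=O(r^2\log n_0)$. For constant $g$, take $G=g$. All sizes are then polynomial, and Lemma 5.3 gives statement 1.

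For statement 2, take $G=\lceil\log N\rceil$. For large $N$, the logarithms of $n_0$, $1/\sigma$ and $p$ are at most $G^{C_1}$, where $C_1$ is absolute. (One extra factor $G$ absorbs the constants depending on $\alpha$ and $\theta$.) Also $\log p\le2^G\le n_0$. With $c=1/C_1$ we have $(\log p)^c\le G$, and Lemma 5.3 gives a quasi-polynomial algorithm. ∎

**Proof of Theorems 4.2 and 4.3.** The two proofs share a construction. Columns with coarsely discretized entries mask the contribution of the partition, while that contribution fills the gaps of the coarse grid. Blurring a lattice by a wider perturbation is a familiar device in cryptography [17].

*Step 1: the design.* The parameters are a constant $h$ dividing $m$, an integer $\ell\le\min(L,\Delta)$, and an integer $q\ge0$. Split the elements into batches $P$ of size $h$. There is one *element row* for each $i\le m$, one *private row* for each pair $(P,l)$ with $l\le L$, and $q$ *padding rows*. Put
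$$n_0=m+Lm/h+q,\qquad k=Lm/h+\ell k_0+q\le n_0 .$$

Choose an integer $M$, and then a perfect square $Q$, both of polynomial size, such that
$$3n_0k^{1/\alpha}M^{-\alpha}\le\eta/4,\qquad 2mLM^2/\sqrt Q\le\eta/4 .$$
Then set
$$R=h!\,Q^h,\qquad \rho=\frac{\eta}{8m(2R+1)^h},\qquad \tau=\frac{\rho}{3hLRM},\qquad \delta=\frac{\eta\sigma}{2MmL}.$$
The *coarse grid* is $\{0,1/Q,\dots,(Q-1)/Q\}$ and the *fine grid* is $\delta\mathbb Z\cap[0,1]$. The columns are as follows, with all unspecified entries zero.

- A *mask column* $(P,l,c)$ has entry $1$ in the private row $(P,l)$ and entry $c_i$ in each element row $i\in P$. The $c_i$ range over the coarse grid if $l\le\ell$, and over the fine grid otherwise.
- A *set column* $(s,l,w)$, with $s\in\mathcal F$ and $l\le\ell$, has entry $w_i$ in each element row $i\in s$. The $w_i$ range over the fine grid.
- A *padding column* is the unit vector of a padding row.

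List the three types in this order, each lexicographically. In both applications $G$ is constant, hence so is $\Delta$. Therefore $p$ and $1/\sigma$ are polynomial in $n_0$.

*Step 2: the support and the simulation.* Let $\mathcal C$ be a partition and put $\omega=Q^{-1/2}$. Independently for each element $i$, draw row vectors $c_i\in\mathbb R^L$ and $w_i\in\mathbb R^\ell$ with independent coordinates:

- the first $\ell$ coordinates of $c_i$ are uniform on the coarse grid;
- the other coordinates of $c_i$ are uniform on $[0,1]$;
- the coordinates of $w_i$ are uniform on $[0,\omega]$.

Round the continuous coordinates down to the fine grid. For each $(P,l)$, activate the mask column with entries $(c_{il})_{i\in P}$. For each $s\in\mathcal C$ and $l\le\ell$, activate the set column with entries $(w_{il})_{i\in s}$. Activate all padding columns. This support has size $k$.

Draw $B_S\sim\mu_k$ independently. Let $H_P$ be the $L\times L$ matrix of coefficients of the active mask columns of $P$. Let $B_s$ be the $\ell\times L$ matrix of coefficients of the active set columns of $s$. By the ordering of the columns, these matrices occupy rows of $B_S$ that do not depend on the $c_i$ and $w_i$. The positions of the $H_P$ and of the padding coefficients do not depend on $\mathcal C$ either.

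The private rows of $XB$ are the rows of the $H_P$, and its padding rows are the padding coefficients. Define two matrices $F$ and $F'$ with these same private and padding rows. Their element rows, for $i\in P\cap s$ with $s\in\mathcal C$, are
$$F_i=c_iH_P+w_iB_s,\qquad F'_i=u_iH_P ,$$
where $c_i$ and $w_i$ are unrounded and the $u_i$ are independent and uniform on $[0,1]^L$. The simulated observation is $Y'=F'+\sigma E$. By (B1), it can be sampled without knowing $\mathcal C$.

*Step 3: condition (a).* For $i\in P\cap s$, let $H^i$ be $H_P$ with its first $\ell$ rows replaced by $B_s$. Let $\Omega$ be the event that all $H_P$ and all $H^i$ have their singular values in $[1/M,M]$, and that all padding coefficients have norm at least $1/M$. By (B2), $\mathbb P(\Omega^c)\le\eta/4$. Condition on a value of $B_S$ in $\Omega$.

Shifting the uniform law on a box with sides at least $\omega$ by a vector $z$ changes it by at most $|z|_1/\omega$ in total variation. Write $c_i=(c_i',c_i'')$, where $c_i'$ has $\ell$ coordinates. Then
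$$F_i=(c_i',0)H_P+(w_i,c_i'')H^i .$$
Let $v$ be independent and uniform on $[0,1/Q)^\ell\times\{0\}^{L-\ell}$. Adding $vH_P$ to $F_i$ amounts to shifting $(w_i,c_i'')$ by $vH_P(H^i)^{-1}$. Hence
$$d_{TV}(F_i,\ F_i+vH_P)\le LM^2/(Q\omega).$$
On the other hand, $c_i+v$ is uniform on $[0,1]^L$ and independent of $w_i$, and
$$F_i+vH_P=\big(c_i+v+w_iB_sH_P^{-1}\big)H_P .$$
Hence $d_{TV}(F_i+vH_P,\ F_i')\le LM^2\omega$. The element rows are conditionally independent, so
$$d_{TV}(F,F'\mid B_S)\le 2mLM^2/\sqrt Q\le\eta/4 . \tag{5.2}$$
Rounding changes the signal by
$$|XB-F|\le\delta M\sqrt{mL}\le\eta\sigma/2 . \tag{5.3}$$
Adding the contributions of $\Omega^c$, (5.2) and (5.3) gives (a).

*Step 4: absence of small integer relations.* For $i\in P$, let $t_i$ be the first coordinate of $F_iH_P^{-1}$. Let $\Omega'$ be the event that
$$\operatorname{dist}\Big(\sum_{i\in P}z_it_i,\ \mathbb Z\Big)\ge\rho \tag{5.4}$$
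for every batch $P$ and every non-zero integer vector $z\in[-R,R]^P$.

If the $t_i$ were i.i.d. uniform on $[0,1]$, each sum would be uniform modulo $1$. The event would then fail with probability at most $2\rho m(2R+1)^h=\eta/4$. By (5.2), $\Omega\cap\Omega'$ has probability at least $1-\eta$.

We verify (b) on this event. Let $\widehat B$ be as in (b). By (5.3),
$$|X\widehat B-F|\le\tau . \tag{5.5}$$

*Step 5: conclusion for Theorem 4.2.* Take $G=2Lg$, $h=\Delta$, $\ell=L$ and $q=0$. Then $k=2Lk_0$, and all mask columns use the coarse grid.

Let $W$ be the set of untouched elements of a batch $P$. Suppose that fewer than $\operatorname{Card}(W)$ mask columns of $P$ are selected. No other selected column is non-zero on $W$. After multiplication by $Q$, the selected mask columns restricted to $W$ form an integer matrix with entries in $[0,Q]$, with at most $h$ rows and with fewer columns than rows. By Cramer's rule, it has a non-zero integer left null vector $z$ with entries bounded by $R$.

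It follows that $\sum_{i\in W}z_i(X\widehat B)_i=0$. Together with (5.5), this gives
$$\Big|\sum_{i\in W}z_it_i\Big|\le M\Big|\sum_{i\in W}z_iF_i\Big|\le M\sqrt h\,R\tau<\rho ,$$
which contradicts (5.4).

Every batch therefore has at least as many selected mask columns as untouched elements. Consequently,
$$\operatorname{Card}(\operatorname{cov}(\widehat S))\le\operatorname{Card}(\widehat S)\le gk=Gk_0 .$$
This is (b), and Lemma 5.3 proves Theorem 4.2.

*Step 6: conclusion for Theorem 4.3.* Take $G=2$, so that $\Delta$ is an absolute constant, and take $h=\ell=1$. Let $m_1=\Delta k_1$ be the number of elements of the system given by Lemma 5.2. Choose an integer $k\ge(2m_1)^{1/\varepsilon}$ of polynomial size, and put $L=L(k)$. Then $m_1L+k_1\le k$.

Use $j=\lfloor k/(m_1L+k_1)\rfloor$ disjoint copies of the system, and choose $q$ so that the support has size exactly $k$. With $c=1/(4\Delta)$,
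$$k_0=jk_1\ge\frac{k}{2(\Delta L+1)}\ge\frac{ck}{L}.$$
So at most $k+k_0$ columns are selected.

Every private or padding row of $F$ has norm at least $1/M>\tau$. By (5.5), each needs a selected column of its own. Set aside one such column per row, which accounts for $Lm+q=k-k_0$ columns. At most $2k_0$ selected columns remain.

Suppose that an untouched element $i$ has exactly one selected mask column for each $l\le L$. Write $H=H_{\{i\}}$, and let $\widehat H$ be the matrix of estimated coefficients of these columns. The fitted private rows are $\widehat H$. The fitted element row is $\widehat c\,\widehat H$, with $\widehat c\in[0,1]^L$ and $Q\widehat c_1\in\mathbb Z$. By (5.5),
$$|\widehat c\,H-F_i|\le(1+\sqrt L)\tau,\qquad\text{so}\qquad |Q\widehat c_1-Qt_i|\le2LQM\tau<\rho .$$
This contradicts (5.4) with $z=Q=R$.

Each untouched element therefore accounts for one of the remaining selected columns, and so does each selected set column. Hence $\operatorname{Card}(\operatorname{cov}(\widehat S))\le2k_0$. This is (b), and Lemma 5.3 proves Theorem 4.3. ∎

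**Proof of Proposition 4.1.** Let $B_0$ consist of the first $k$ columns of $B_S$. The reciprocal of the norm of a column of $B_0^{-1}$ is distributed as $|N(0,1)|$. Each of the following four events thus has probability at least $0.9$:

- all columns of $B_0^{-1}$ have norm at most $10k$;
- $\sum_{j,l}|B_{jl}|\le10kL$;
- $|B|^2\le10kL$;
- all entries of $X^\top E$ are bounded by $\sqrt{2n\log(20pL)}$.

We work on their intersection. Fit each response by least squares over the $\ell_1$ ball of radius $10kL$, and call the fitted matrix $\widehat F$. By the basic inequality for least squares, each column of $\widehat F-XB$ has $\|\cdot\|_n$-norm at most $e$, where
$$e^2=40kL\sqrt{2\log(20pL)/n}.$$

Let $U$ be the span of the first $k$ columns of $\widehat F$. Since $X_S=(X_SB_0)B_0^{-1}$, every active column is within $e'=10k^{3/2}e$ of $U$. Let $J\supseteq S$ index all columns within $e'$ of $U$.

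In polynomial time we can find $T\subseteq J$ of size at most $k$ such that the projection on $U$ of each column in $J$ is a combination of the projections of the columns in $T$, with coefficients bounded by $2$. This is the approximate barycentric spanner of [2]. Every active column is then within $(2k+1)e'$ of the span of $X_T$. Projecting $\widehat F$ on this span gives
$$\|X\widehat B-XB\|_n\le\sqrt L\,e+(2k+1)e'\sqrt k\,\sqrt{10kL}.$$
Squaring yields the stated bound. ∎

**Proof of Corollary 4.1.** Use the construction of Theorem 4.1 with $G=g$, without repeating rows. Take $\sigma=n_0^{-D}$, where the constant $D$ is chosen below. Let $p_0$ be the number of columns.

There is an integer $b$ with $[\log(p_0b)]=b$, because $[\log(p_0b)]-b$ is non-negative at $b=1$, tends to $-\infty$, and decreases by at most one at each step. Add $b-1$ rows, and complete each column into a block with the $b-1$ unit vectors of these rows. The design now has $p=p_0b$ columns. Finally append the $p$ rows $\kappa I_p$, where $\kappa=\eta\sigma/(Mn_0)$.

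The columns in each block are orthogonal. For large $n_0$, condition (4.1) holds with
$$c_p=\kappa^2/(n_0+1)\ge\sigma^2n_0^{-C},$$
where $C$ does not depend on $D$.

The mean of each of the first $b-1$ new rows is a sum of $k$ fresh coefficients, so these rows can be simulated exactly. We simulate the last $p$ rows by pure noise. For large $n_0$ we have $kb\le n_0^2$. We may therefore take $M=n_0^{O(1)}$ so that all active coefficients are bounded by $M$ with probability at least $1-\eta$. The mean of the last $p$ rows then has norm at most $\eta\sigma$. The total simulation error is at most $3\eta$.

For large $n_0$, inequality (4.2) implies $|X\widehat\beta-X\beta|^2\le n_0^{C'}\sigma^{2\theta}$, with $C'$ independent of $D$. Choose $D$ so that this is at most $\tau^2/4$. As in the proof of Theorem 4.1, on a satisfiable formula the selected blocks yield a cover with at most $gk_0$ members with probability at least $1/2-4\eta$. On an unsatisfiable formula no such cover exists. Hence NP = RP. ∎

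## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45 (1998).

[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. System Sci.* 74 (2008).

[3] K. Balasubramanian, K. Yu and T. Zhang. High-dimensional joint sparsity random effects model for multi-task learning. arXiv:1309.6814.

[4] E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37 (2009).

[5] G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211.

[6] C. Chesneau and M. Hebiri. Some theoretical results on the Grouped Variables Lasso. *Math. Methods Statist.* 17 (2008).

[7] M. Davies and Y. Eldar. Rank awareness in joint sparse recovery. *IEEE Trans. Inform. Theory* 58 (2012).

[8] Y. Eldar and H. Rauhut. Average case analysis of multichannel sparse recovery using convex relaxation. *IEEE Trans. Inform. Theory* 56 (2010).

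[9] U. Feige. A threshold of $\ln n$ for approximating set cover. *J. ACM* 45 (1998).

[10] D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT* (2015).

[11] S. Goldwasser, S. Micali and C. Rackoff. The knowledge complexity of interactive proof systems. *SIAM J. Comput.* 18 (1989).

[12] A. Gupte, N. Vafa and V. Vaikuntanathan. Sparse linear regression and lattice problems. *TCC* (2024).

[13] S. Hirahara. NP-hardness of learning programs and partial MCSP. *FOCS* (2022).

[14] H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.

[15] K. Lounici, M. Pontil, S. van de Geer and A. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39 (2011).

[16] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41 (1994).

[17] D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37 (2007).

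[18] B. Natarajan. Sparse approximate solutions to linear systems. *SIAM J. Comput.* 24 (1995).

[19] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27 (1998).

[20] Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT* (2014).
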